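# Information-Theoretic Causal Discovery and Intervention Detection over Environments of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Given data from environments that share a causal network but have their own mechanisms, noise levels and unknown interventions, we ask how many samples each environment must contribute. For non-linear mechanisms with Gaussian noise, we show that three suffice and two do not, regardless of the number of variables or environments. We need neither low noise, faithfulness, differentiability, nor independent mechanism changes. We define a Minimum Description Length score that recovers the fully oriented network from environments of this size. For analytic mechanisms over $m$ variables, three samples also identify which interventions occur, and $2m$ samples identify how often each local network occurs.

## 1 Introduction

We study causal discovery from several datasets over the same variables. The datasets share a causal network, but each has its own mechanisms and may have been intervened upon. Our interest is in the case where every dataset is small.

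As an example, take the rare-disease scenario of Mian, Kamp, and Vreeken (2023). A registry for such a disease grows by enrolling more clinics, while each clinic keeps contributing a handful of patients. Pooling the records makes the clinic a hidden confounder of all variables, and fitting the clinics separately is hopeless.

The main theorem of Mian et al. (their Thm. 4) does not reach this case. It states that their Minimum Description Length (MDL) score is lowest for the true network when the sample size of *every* environment tends to infinity. It also assumes faithfulness, and vanishing noise for variables with a single parent.

We remove these three requirements by encoding the distribution of mechanisms across environments, in place of the individual mechanisms. Our contributions are as follows.

1. We give a score that is uniquely minimized by the true network once the *total* sample size is large, even if each environment has only three samples (Thm. 4). Two samples do not suffice for any method (Thm. 6).
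2. For arbitrary continuous mechanisms, linear or not, and noise variances bounded away from zero, we show that three samples per environment exclude exactly the same networks as infinitely many (Thm. 1).
3. For analytic mechanisms, we identify intervention targets, types and joint frequencies from environments of bounded size. For hinge mechanisms, we show that this is impossible (Thm. 7).

## 2 Related Work

For a single distribution, additive noise models are identifiable under non-linearity (Hoyer et al. 2009). Peters et al. (2014, Cor. 31) cover Gaussian noise of any level, for three times differentiable mechanisms that are non-linear in each parent. For sums of univariate functions, Bühlmann, Peters, and Ernest (2014) give a consistent score, and Rothenhäusler, Ernest, and Bühlmann (2018) characterize all equivalent networks when some edges are linear. Immer et al. (2023) and Xia et al. (2026) treat heteroscedastic noise. Montagna and Locatello (2026) identify general invertible models from three environments with invariant mechanisms. All these results concern distributions that are known, or sampled ever more often.

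Closest to our regime is causal de Finetti (Guo et al. 2023; Reizinger et al. 2024), which identifies a network from two samples per environment. It requires the mechanisms of different variables to be drawn independently, along with a faithfulness condition. We allow them to be dependent, fixed in advance, or identical across environments, and assume Gaussian noise instead. Thompson, Wand, and Baladandayuthapani (2026) study clustered data under a fixed- and random-effects model. Vandermeulen and Scott (2015) identify an arbitrary mixture of $k$ distributions from groups of $2k-1$ samples, a bound that grows with the number of distinct environments.

Our proofs borrow several ideas. Replacing incidental parameters by their distribution goes back to Kiefer and Wolfowitz (1956). Conditioning on coinciding covariates is used for panel data by Evdokimov (2010). Rolland et al. (2022) recognize sinks by derivatives of the log-density. Our use of entire functions follows Cramér (1936), and the cube-root construction in Lemma 11 is a trilinear Hirota operator (Grammaticos, Ramani, and Hietarinta 1994).

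## 3 Preliminaries

**Setup and Notation** We consider real variables $X_1,\dots,X_m$ and write $[i]=\{1,\dots,i\}$. For directed acyclic graphs (DAGs), $|G|$ is the number of edges, $G\subseteq G'$ denotes inclusion of edge sets, and $\mathrm{pa}_i$ denotes the parents of $i$. We write $\phi(\cdot\,;v)$ for the centered Gaussian density with variance $v$.

**Information Theoretic Causal Discovery** The algorithmic Markov condition (Janzing and Schölkopf 2010) favors the network that describes the distribution most concisely. Two-part MDL (Grünwald 2007) replaces this ideal by the cost of a model plus the cost of the data given that model. We measure code lengths and KL divergences in bits.

**Intervention Detection** Each environment has a *local network*, which contains those edges of the global network $G^*$ that its mechanisms actually depend on. Following Mian et al., a variable that loses all its parents undergoes a hard intervention, and one that loses some undergoes an inhibiting soft intervention.

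## 4 Causal Discovery from Environments of Bounded Size

**Problem Statement 1** *Given independent datasets $\boldsymbol D=\{D^1,\dots,D^d\}$, where $D^k$ holds $n_k$ i.i.d. samples and the $n_k$ may stay bounded, identify $G^*$ and the interventions that occur.*

We first give the causal model, then the score, and then the guarantees.

### 4.1 Causal Model and Assumptions

An *environment* on a DAG $G$ is a tuple $\theta=(f_i,v_i)_{i\le m}$ of continuous functions with $v_i>0$. It generates data by

$$X_i:=f_i(X_{\mathrm{pa}_i})+\sqrt{v_i(X_{\mathrm{pa}_i})}\;N_i ,$$

with independent standard Gaussian $N_i$. We denote its density by $p_\theta$ and its local network by $G_\theta$. It is *homoscedastic* if all $v_i$ are constant, as in Mian et al. We regard $f_i$ and $\log v_i$ as functions on $\mathbb R^m$, with the topology of locally uniform convergence.

A *population* on $G$ is a Borel probability measure $\Pi$ over environments on $G$. Drawing one environment and then $n$ samples from it gives the density

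$$K^n_\Pi(x^1,\dots,x^n)=\int p_\theta(x^1)\cdots p_\theta(x^n)\,d\Pi(\theta).$$

**Assumptions on the Noise** We use one of two conditions.

- **(F)** There is a floor $a>0$ such that almost surely $v_i\ge a$ everywhere, for all $i$.
- **(H)** Almost every environment is homoscedastic, and each $1/v_i$ has finite moments of all orders.

Any finite collection of homoscedastic environments satisfies both. Condition (H) admits arbitrarily small noise, for example log-normal noise scales.

**Assumptions for Identifying Fully Oriented Networks** An edge $j\to i$ is *linear* in $\theta$ if, for all values of the other variables, $f_i$ is affine in $x_j$ and $v_i$ is constant in $x_j$. Otherwise it is *non-linear*. We measure non-linearity by

$$\nu_{ji}(\Pi)=\mathbb E\min\Big\{1,\ |f_i(Z+Ue_j)-2f_i(Z)+f_i(Z-Ue_j)|+|v_i(Z+Ue_j)-v_i(Z)|\Big\},$$

where $\theta\sim\Pi$ and $(Z,U)$ is an independent standard Gaussian vector in $\mathbb R^{m+1}$. This quantity is weakly continuous in $\Pi$. Since continuous midpoint-affine functions are affine, it is positive exactly when the edge is non-linear with positive probability.

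**Assumptions for Identifying Markov Equivalence Classes** A population on $G^*$ is *faithful* if every conditional independence that holds in almost all its environments is a d-separation in $G^*$. Only Thm. 5 uses this assumption.

### 4.2 Encoding the Causal Model

We split each dataset into disjoint triples, $T=\sum_k\lfloor n_k/3\rfloor$ in total. The environments $\theta^1,\dots,\theta^d$ are arbitrary and non-random. They define the population

$$\Pi_{\boldsymbol D}=\frac1T\sum_k\lfloor n_k/3\rfloor\,\delta_{\theta^k}.$$

Our model class $\mathcal M$ is any weakly compact set of populations that all satisfy (F) or all satisfy (H). Its members on $G$ form a compact subset $\mathcal M_G$.

As an example, let $\mathcal M^R$ consist of all populations with floor $1/R$, with $v_i(0)\le R$ and $\mathbb E|f_i(0)|\le R$, and with $f_i,v_i$ being $Re^{Rr}$-Lipschitz on the centered ball of radius $r$, for every $r$. This class is compact by the theorems of Arzelà–Ascoli and Prokhorov. For large $R$ it covers any given finite collection of homoscedastic environments with polynomial or piecewise-polynomial hinge mechanisms.

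We encode data at finite precision. For each $T$, fix a Borel partition of $\mathbb R^{3m}$ into $J_T\le T^{1/3}$ cells. We require that these partitions are successively finer and together generate the Borel sets. Let $Q_\Pi(c)=\int_cK^3_\Pi$, and let $c_t$ be the cell of the $t$-th triple.

**Structure** We spend $m^2$ bits on the adjacency matrix, and an additional $\sqrt T$ bits per edge.

**Mechanisms** The best-fitting member of $\mathcal M_G$ depends only on the histogram of $c_1,\dots,c_T$. There are at most $(T+1)^{J_T}$ histograms, so $J_T\log(T+1)$ bits identify it.

**Data** We encode the cells under this population. Positions within cells and leftover samples use a code that does not depend on $G$, and we omit its cost. This gives

$$L(\boldsymbol D,G)=m^2+\sqrt T\,|G|+J_T\log(T+1)+\min_{\Pi\in\mathcal M_G}\sum_{t=1}^T-\log Q_\Pi(c_t),$$

with $L=\infty$ if $\mathcal M_G$ is empty.

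### 4.3 Asymptotic Guarantees

All proofs are in Appendix A. We start with what triples reveal when nothing is assumed about non-linearity.

**Theorem 1** *Let $\Pi$ be a population with floor $a$, and let $G$ be any DAG. The following are equivalent.*

1. *Some population $\Pi'$ on $G$ with floor $a$ has $K^3_{\Pi'}=K^3_\Pi$.*
2. *For $\Pi$-almost every $\theta$, there is an environment $\eta$ on $G$ with floor $a$ and $p_\eta=p_\theta$.*
3. *Some population $\Pi'$ on $G$ with floor $a$ has $K^n_{\Pi'}=K^n_\Pi$ for all $n$.*

*Suppose moreover that $\Pi'$ in (1) is homoscedastic, and that under both populations the suprema and Lipschitz constants of $|f_i|,f_i,v_i$ on every ball have finite moments of all orders. Then $\eta$ in (2) is homoscedastic.*

To single out one network, we adapt the conservative interventions of Hauser and Bühlmann (2012).

**Definition 2** *A population $\Pi$ on $G^*$ is non-linearly conservative if $\nu_{ji}(\Pi)>0$ for every edge $j\to i$ of $G^*$.*

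No environment needs to be observational, and an edge may be linear or absent in most environments.

**Theorem 3** *Let $\Pi$ be non-linearly conservative on $G^*$ and let $\Pi'$ be any population on $G$. Assume that both satisfy (F) or both satisfy (H). If $K^3_\Pi=K^3_{\Pi'}$, then $G^*\subseteq G$. If $\Pi'$ is also non-linearly conservative, then $G=G^*$.*

We can now state our main result. Let $\varepsilon_T=(T+1)^{T^{1/3}}2^{-\sqrt T}$, which is summable over $T$.

**Theorem 4** *For every model class $\mathcal M$ and $\beta>0$ there is a $T_0$ with the following property. Suppose that $T\ge T_0$, that $\Pi_{\boldsymbol D}\in\mathcal M_{G^*}$, and that $\nu_{ji}(\Pi_{\boldsymbol D})\ge\beta$ for every edge of $G^*$. Then, with probability at least $1-\varepsilon_T$, $G^*$ is the unique minimizer of $L(\boldsymbol D,\cdot)$.*

The theorem covers fixed $d$ with $n_k\to\infty$, as well as $n_k=3$ with $d\to\infty$, and everything in between. Applied to a single large dataset whose active edges are non-linear, it returns that dataset's local network, and hence its intervention targets.

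The constants need not be known. Let $T_0(R)$ be the threshold for $\mathcal M^R$ and $\beta=1/R$, and use the largest integer $R\le T$ with $T_0(R)\le T$. This $R$ tends to infinity and the classes are nested, so one score is consistent for all $\mathcal M^R$ and all $\beta$.

When edges may be linear throughout, we retain the colliders.

**Theorem 5** *Let $\mathcal M$ satisfy (F), and let $\mathcal D\subseteq\mathcal M_{G^*}$ be a closed set of faithful populations. If $T$ is large enough and $\Pi_{\boldsymbol D}\in\mathcal D$, then with probability at least $1-\varepsilon_T$ every minimizer of $L(\boldsymbol D,\cdot)$ is Markov equivalent to $G^*$.*

The number three cannot be lowered, however small the noise.

**Theorem 6** *For every $\alpha>0$ there are homoscedastic populations on the chain $1\to2\to3$, and on this chain with $1\to3$ added, that have the same $K^2$. In both, all noise variances lie in $[\alpha^2/2,3\alpha^2/2]$ and every edge is almost surely non-linear. Consequently, for large $R$ and small $\beta$, no method using two samples per environment is consistent under the conditions of Thm. 4 with $\mathcal M=\mathcal M^R$.*

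Finally, we turn to interventions. A few samples cannot certify what happened in one particular environment, but they can reveal what happens across the population.

**Theorem 7** *Let $\Pi,\Pi'$ be populations on $G^*$ that satisfy (H) and have almost surely real-analytic mechanisms.*

- *(a) If $K^3_\Pi=K^3_{\Pi'}$, then for each variable the same local parent sets have positive probability under $\Pi$ and $\Pi'$.*
- *(b) If $K^{2m}_\Pi=K^{2m}_{\Pi'}$, then $(G_\theta,v_1,\dots,v_m)$ has the same joint distribution under $\Pi$ and $\Pi'$.*
- *(c) With sums of hinge functions in place of analytic mechanisms, both conclusions fail for $K^n$, for every $n$.*

**Proof sketch** Consider a sink of a competing network. Under (F), its noise makes the Fourier transform of the density decay at a Gaussian rate. Pairs of samples transfer this decay to almost every true environment, which rules out non-linear edges leaving that variable. Under (H), we instead use a cubic functional of the density that vanishes for the competitor and is a square for the truth. To find the parents of the sink, we place two samples at the same values of the other variables. This pair determines the distribution of the local mean and variance, and a third sample shows whether they change elsewhere. We then remove the sink and repeat. Compactness turns identifiability into consistency of the score.

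## 5 Discussion and Conclusion

We showed that a fully oriented network can be learned from environments that are each far too small to learn from, and that three samples per environment is the exact threshold.

Our guarantees concern the global minimizer of a new score, and do not apply to the score or the greedy ORION search of Mian et al. The threshold $T_0$ comes from compactness and is not explicit. Thm. 7 is an identifiability result, and we do not know whether its bound $2m$ is optimal. Explicit rates and an efficient search are natural next steps.

## A Proofs

Throughout, $p$ and $q$ are the random densities drawn from $\Pi$ and $\Pi'$, and $p_S,q_S$ are their marginals on $S$. We number the variables in a topological order of the DAG of $\Pi$, and put $\omega=e^{2\pi\mathrm i/3}$. We use two elementary facts.

**Marginals.** Let $\underline v=\min_i\inf v_i>0$. Then $p_S$ is positive, continuous, and at most $\max\{1,\underline v^{-m/2}\}$. Indeed, the factors of $p$ with $i\notin S$ form a probability density in $x_{S^c}$, which is $L^1$-continuous in $x_S$ by Scheffé's lemma. The product of the other factors is continuous and obeys the stated bound.

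Under (F) or (H) this bound has all moments, so expected products of marginals are continuous. Hence $K^n_\Pi=K^n_{\Pi'}$ implies $\mathbb E\prod_{t\le n'}p_S(x^t)=\mathbb E\prod_{t\le n'}q_S(x^t)$ at *every* point, for all $S$ and $n'\le n$.

**Uniqueness.** Let $c>0$. A finite complex measure $\rho$ on $\mathbb R\times(0,\infty)$ is determined by

$$(t_1,t_2)\mapsto\int e^{\mathrm i\mu(t_1+t_2)-\tau(ct_1^2+t_2^2)/2}\,d\rho(\mu,\tau).\tag{U}$$

For fixed $t_1+t_2$, the value $ct_1^2+t_2^2$ ranges over a half-line. The claim thus follows from uniqueness of Laplace transforms in $\tau$, and then of Fourier transforms in $\mu$.

### A.1 Sinks and Their Parents

**Lemma 8** *Let $h>0$, $f$ and $v\ge a>0$ be functions on $\mathbb R$. Suppose that $h$ and all $h_s(y)=h(y)\phi(s-f(y);v(y))$, $s\in\mathbb Q$, extend to entire functions of order at most 2. Then $v$ is constant and $f$ is affine.*

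*Proof:* By Hadamard's factorization theorem, two entire functions of order at most 2 with the same zeros and multiplicities have ratio $e^P$, where $P$ is a polynomial of degree at most 2.

Put $U=f/v$ and $\Lambda=1/v$. On $\mathbb R$ we have $\ln(h_s/h_0)=sU-s^2\Lambda/2$. Taking $s=\pm1$ shows that $U'$ and $\Lambda'$ exist and extend meromorphically. Therefore

$$h_s'/h_s-h_0'/h_0=sU'-s^2\Lambda'/2\quad\text{on }\mathbb C.$$

At any point, the residue on the left is an integer for every rational $s$. The residue on the right is a polynomial in $s$ that vanishes at $0$, so it is identically zero. Thus $h_s$ and $h_0$ have the same zeros and multiplicities, and $U,\Lambda$ are polynomials.

Since $0<\Lambda\le1/a$ on $\mathbb R$, $\Lambda$ is constant and $f$ is a polynomial. Now $h_0/h$ is a constant multiple of $e^{-f^2/(2v)}$, so $h_0$ and $h$ also have the same zeros. Hence $\deg f^2\le2$. □

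**Lemma 9** *Let $\Pi,\Pi'$ have floor $a$ and $K^2_\Pi=K^2_{\Pi'}$. If $j$ is a sink of the DAG of $\Pi'$, then $\Pi$-almost surely all edges leaving $j$ are linear.*

*Proof:* Let $S\ni j$ and write $x_S=(y,w)$ with $y=x_j$. A hat denotes the Fourier transform in $y$. As $j$ is a sink, $q_S(\cdot,w)$ is a mixture of Gaussians of variance at least $a$, with total mass $q_{S\setminus j}(w)$. Therefore

$$\mathbb E|\hat p_S(t,w)|^2=\mathbb E|\hat q_S(t,w)|^2\le Ce^{-at^2}.$$

So almost surely $\int|\hat p_S(t,w)|^2e^{at^2/2}dt<\infty$ for all $S\ni j$ and all rational $w$. By Fourier inversion and Cauchy–Schwarz, $p_S(\cdot,w)$ then extends to an entire function bounded by a multiple of $e^{|z|^2/a}$.

For $i>j$, apply Lemma 8 to $p_{[i]}=p_{[i-1]}\,\phi(x_i-f_i;v_i)$ with $s=x_i$. This gives linearity at all rational values of the other variables, and hence everywhere by continuity. □

**Lemma 10** *Assume (F) or (H), and $K^3_\Pi=K^3_{\Pi'}$. Suppose that*

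$$p=A(w)\,\phi(y-\mu(w);\tau(w)),\qquad q=B(w)\,\phi(y-g(w);u(w)),$$

*where all functions are continuous. If $g,u$ depend only on $w_S$, then almost surely so do $\mu,\tau$. If also $u\ge a$, then $\tau\ge a$.*

*Proof:* Fix $w,w'$ with $w_S=w'_S$. Reweight $\Pi$ by $A(w)^2A(w')$ and $\Pi'$ by $B(w)^2B(w')$. The weights are positive and have equal finite means. After normalizing, we obtain probability measures with the same null sets as before.

Evaluate $K^3$ at $(y_1,w),(y_2,w),(y_3,w')$ and take Fourier transforms in $y_1,y_2,y_3$. Applying (U) for each fixed $t_3$ shows that, under the reweighted measures,

$$\big(\mu(w),\ \tau(w),\ \mu(w')+\sqrt{\tau(w')}\,N\big)\overset{d}{=}\big(g(w),\ u(w),\ g(w)+\sqrt{u(w)}\,N\big),$$

where $N$ is an independent standard Gaussian. In particular, $\tau(w)$ inherits the floor of $u(w)$.

Put $\delta=(\mu(w')-\mu(w))/\sqrt{\tau(w)}$ and $\gamma=\tau(w')/\tau(w)$. Then $Z=\delta+\sqrt\gamma N$ is standard Gaussian, so $\mathbb Ee^{cZ^2}<\infty$ for all $c<1/2$. Given $(\delta,\gamma)$, this expectation is infinite when $2c\gamma>1$. Hence $\gamma\le1$ almost surely. Exchanging $w$ and $w'$ gives $\gamma=1$, and then $\mathbb EZ^2=1$ gives $\delta=0$.

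Taking all rational $w,w'$ and using continuity completes the proof. □

**Proof of Theorem 1.** Clearly (3) implies (1).

For (2)⇒(3), note that $\eta\mapsto p_\eta$ is a continuous map from the Polish space of environments on $G$ into $L^1$. It is injective, since $p_\eta$ determines the conditional means and variances. Its inverse is Borel by the Lusin–Souslin theorem, and we let $\Pi'$ be the distribution of $\eta$.

We prove (1)⇒(2) by induction on $m$, the case $m=0$ being trivial. Let $j$ be a sink of $G$, put $y=x_j$, and let $w$ collect the other variables. By Lemma 9, almost surely $f_i=c_iy+b_i$ for all $i>j$, where $c_i,b_i,v_i$ are continuous functions of $x_{[i-1]\setminus j}$. Starting from $\mu_j=f_j$ and $\tau_j=v_j$, define for $i>j$

$$\tilde f_i=c_i\mu_{i-1}+b_i,\qquad \tilde v_i=v_i+c_i^2\tau_{i-1},$$
$$\mu_i=\mu_{i-1}+\frac{c_i\tau_{i-1}(x_i-\tilde f_i)}{\tilde v_i},\qquad \tau_i=\frac{\tau_{i-1}v_i}{\tilde v_i}.$$

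Gaussian conditioning gives

$$\phi(y-\mu_{i-1};\tau_{i-1})\,\phi(x_i-f_i;v_i)=\phi(x_i-\tilde f_i;\tilde v_i)\,\phi(y-\mu_i;\tau_i).$$

Hence $p=A(w)\phi(y-\mu(w);\tau(w))$ with $\mu=\mu_m$ and $\tau=\tau_m$. Here $A$ is the density of an environment with floor $a$ on the complete DAG over the remaining variables, and this environment depends measurably on $\theta$.

By Lemma 10, $\mu$ and $\tau$ depend only on the parents of $j$ in $G$, and $\tau\ge a$. By induction, $A$ is the density of an environment on $G-j$ with floor $a$. This proves (2).

For the last claim, the recursion uses only sums, products and division by $\tilde v_i\ge a$, so it preserves the moment conditions. It thus suffices to show that $\tau$ is constant.

Integrate $(\omega y_1+\omega^2y_2+y_3)^4$ against $K^3$ at $(y_1,w),(y_2,w),(y_3,w')$. With $M=\mu(w')-\mu(w)$ and $V=\tau(w')-\tau(w)$, the Gaussian fourth-moment formula and $1+\omega+\omega^2=0$ give

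$$\mathbb E\big[A(w)^2A(w')(M^4+6M^2V+3V^2)\big]=\mathbb E\big[B(w)^2B(w')(g(w')-g(w))^4\big].$$

Since $M^4+6M^2V+3V^2\ge\frac32V^2-5M^4$, we obtain $\mathbb E[A(w)^2A(w')V^2]=O(|w-w'|^4)$ on each ball. Take $w'=w+he_l$, divide by $h^2$ and let $h\to0$. Rademacher's theorem and Fatou's lemma give $\partial_l\tau=0$ almost everywhere, for each $l$. So the locally Lipschitz function $\tau$ is constant. □

### A.2 Full Orientation

The next lemma replaces Lemma 9 when there is no noise floor.

**Lemma 11** *Consider random positive continuous probability densities*

$$p=A(y,w)\,\phi(x-f(y,w);v),\qquad q=B(x,w)\,\phi(y-g(x,w);u),$$

*with continuous $f,g$ and random constants $v,u$. Suppose that $1/v$, $1/u$, $\sup p$ and $\sup q$ have all moments, and that $\mathbb Ep^{\otimes3}=\mathbb Eq^{\otimes3}$. Then $f$ is almost surely affine in $y$. If $f$ is almost surely constant in $y$, then $g$ is almost surely constant in $x$.*

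*Proof:* **Smoothness.** We have $\|\partial_x^kp\|_2^2=C_kv^{-k}\|p\|_2^2\le C_kv^{-k}\sup p$, and likewise for $\partial_y^kq$. The full Fourier transforms satisfy $\mathbb E|\hat p|^2=\mathbb E|\hat q|^2$. By Plancherel's theorem,

$$\mathbb E\int(1+\xi_x^2+\xi_y^2)^k|\hat h(\xi)|^2\,d\xi<\infty\qquad\text{for all }k\text{ and }h\in\{p,q\}.$$

So all weak $(x,y)$-derivatives of $h$ are square integrable, jointly in the randomness and $(x,y,w)$. By Sobolev embedding, almost surely $h(\cdot,\cdot,w)$ is smooth for almost every $w$.

On each such slice, the Gagliardo–Nirenberg inequality (Nirenberg 1959) states that $\|D^kh\|_3\le C\|D^{2k}h\|_2^{1/2}\|h\|_6^{1/2}$. Hölder's inequality then gives

$$\mathbb E\int|D^kh|^3\le C\Big(\mathbb E\int|D^{2k}h|^2\Big)^{3/4}\Big(\mathbb E\int h^6\Big)^{1/4}<\infty.$$

Let $\Gamma[h]$ be any homogeneous cubic polynomial in $h$ and its $(x,y)$-derivatives. For a Gaussian mollifier $\kappa$, the function $\mathbb E\,\Gamma[h*\kappa]$ is determined by $\mathbb Eh^{\otimes3}$. Shrinking $\kappa$ and using convergence in $L^3$, we obtain

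$$\mathbb E\int\Gamma[p]=\mathbb E\int\Gamma[q].\tag{1}$$

**Two cubic polynomials.** Let $\ell=\ln h$ and $\ell_k=(s\partial_x+t\partial_y)^k\ell$. The formal Taylor series of $h$ at a point is $H(s,t)=h\exp(\sum_{k\ge1}\ell_k/k!)$, and its coefficients are linear in the derivatives of $h$. We have

$$H(s,t)\,H(\omega s,\omega t)\,H(\omega^2s,\omega^2t)=h^3\exp(\ell_3/2+\ell_6/240+\cdots).$$

The coefficient of $s^2t^4$ is therefore a cubic polynomial of the required kind, namely

$$\Gamma_1[h]=h^3\Big(\tfrac98\ell_{xyy}^2+\tfrac34\ell_{xxy}\ell_{yyy}+\tfrac1{16}\ell_{xxyyyy}\Big).$$

For $q$, the derivative $\ell_{yy}$ is constant, so $\Gamma_1[q]=0$. For $p$, we have $\ell_x=(f-x)/v$, so $\Gamma_1[p]=\frac98p^3f_{yy}^2/v^2$. By (1) and continuity, $f$ is almost surely affine in $y$.

Next, the coefficient of $s^2t^2$ in $hH(s,t)H(-s,-t)$ is $h^3(\ell_{xx}\ell_{yy}+2\ell_{xy}^2+\frac12\ell_{xxyy})$. We subtract

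$$\det\begin{pmatrix}h&h_x&h_y\\h_x&h_{xx}&h_{xy}\\h_y&h_{xy}&h_{yy}\end{pmatrix}=h^3(\ell_{xx}\ell_{yy}-\ell_{xy}^2)$$

and obtain the cubic polynomial $\Gamma_2[h]=h^3(3\ell_{xy}^2+\frac12\ell_{xxyy})$. For this choice, (1) reads $\mathbb E\int p^3f_y^2/v^2=\mathbb E\int q^3g_x^2/u^2$, which proves the second claim. □

**Proof of Theorem 3.** Let $j$ be a sink of $G$. We first show that it is a sink of $G^*$. Under (F), this follows from Lemma 9 and Definition 2.

Under (H), let $g$ and $u$ be the mechanism and noise variance of $j$ under $\Pi'$. We go through $i=m,\dots,j+1$, maintaining that $g$ almost surely does not depend on $x_{i+1},\dots,x_m$. Given this,

$$q_{[i]}=q_{[i]\setminus j}\,\phi(x_j-g;u),\qquad p_{[i]}=p_{[i-1]}\,\phi(x_i-f_i;v_i).$$

Lemma 11 with $x=x_i$ and $y=x_j$ shows that $f_i$ is almost surely affine in $x_j$. By Definition 2, $j\to i$ is not in $G^*$, so $f_i$ is constant in $x_j$. By Lemma 11 again, $g$ is constant in $x_i$, and we can continue. So $j$ has no children in $G^*$.

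In both cases Lemma 10 now applies with $(\mu,\tau)=(f_j,v_j)$. These functions almost surely depend only on the parents of $j$ in $G$. By Definition 2, every parent of $j$ in $G^*$ is therefore a parent in $G$. Deleting $j$ from both networks preserves all assumptions, and induction gives $G^*\subseteq G$. The last claim follows by symmetry. □

### A.3 Consistency of the Score

**Lemma 12** *Let $\mathcal D\subseteq\mathcal M_{G^*}$ be closed. There is a $T_0$ such that, for $T\ge T_0$ and $\Pi_{\boldsymbol D}\in\mathcal D$, the following holds with probability at least $1-\varepsilon_T$. Every $G$ with $L(\boldsymbol D,G)\le L(\boldsymbol D,G^*)$ satisfies $|G|\le|G^*|$, and $K^3_\Pi=K^3_{\Pi'}$ for some $\Pi\in\mathcal D$ and $\Pi'\in\mathcal M_G$.*

*Proof:* We use the method of types (Csiszár 1998). The cells $c_t$ are independent, and their distributions average to $\bar Q=Q_{\Pi_{\boldsymbol D}}$. Let $\hat P$ be their empirical distribution. For any value $P$ that $\hat P$ takes with positive probability, the AM–GM inequality gives

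$$\mathbb E\prod_t\frac{P(c_t)}{\bar Q(c_t)}\le\Big(\frac1T\sum_t\mathbb E\frac{P(c_t)}{\bar Q(c_t)}\Big)^T=1 .$$

On the event $\hat P=P$ the product equals $2^{T\,\mathrm{KL}(P\|\bar Q)}$. By Markov's inequality and a union bound, $T\,\mathrm{KL}(\hat P\|\bar Q)<\sqrt T$ with probability at least $1-\varepsilon_T$. We work on this event.

Up to terms that do not depend on $G$, the score is $\sqrt T|G|+T\min_{\Pi'\in\mathcal M_G}\mathrm{KL}(\hat P\|Q_{\Pi'})$. So if $L(\boldsymbol D,G)\le L(\boldsymbol D,G^*)$, some $\Pi'\in\mathcal M_G$ satisfies

$$\sqrt T|G|+T\,\mathrm{KL}(\hat P\|Q_{\Pi'})<\sqrt T(|G^*|+1)\le m^2\sqrt T .$$

Hence $|G|\le|G^*|$, and Pinsker's inequality gives, for $\Pi=\Pi_{\boldsymbol D}$,

$$\|Q_{\Pi}-Q_{\Pi'}\|_1\le\sqrt2\,(m+1)\,T^{-1/4}.\tag{2}$$

Fix $G$, and suppose that (2) has a solution $(\Pi,\Pi')\in\mathcal D\times\mathcal M_G$ for infinitely many $T$. By compactness, a subsequence of these solutions converges. For each fixed cell $c$, the map $\Pi\mapsto Q_\Pi(c)$ is weakly continuous, because $\theta\mapsto p_\theta$ is $L^1$-continuous. As the partitions are nested, the two limits agree on every cell of every partition, and so have the same $K^3$.

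For every $G$ without such a pair, (2) is therefore unsolvable for large $T$. There are finitely many DAGs, which gives $T_0$. □

**Proof of Theorem 4.** The set $\mathcal D$ of all $\Pi\in\mathcal M_{G^*}$ with $\nu_{ji}(\Pi)\ge\beta$ on the edges of $G^*$ is closed. By Lemma 12 and Thm. 3, any $G$ that scores at most as much as $G^*$ satisfies $|G|\le|G^*|$ and $G^*\subseteq G$. So $G=G^*$. We take the largest $T_0$ over the finitely many $G^*$. □

**Proof of Theorem 5.** Let $G$ be a minimizer. By Lemma 12 and Thm. 1, $|G|\le|G^*|$, and almost every environment of some $\Pi\in\mathcal D$ is Markov to $G$. By faithfulness, every d-separation of $G$ holds in $G^*$.

Non-adjacent pairs of $G$ are thus non-adjacent in $G^*$, and counting edges shows that the skeletons coincide. For an unshielded triple, a set that separates its endpoints in $G$ also separates them in $G^*$. In either graph, the middle node is a collider exactly when it lies outside this set. So the graphs have the same skeleton and unshielded colliders. □

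### A.4 Two Samples Do Not Suffice

**Proof of Theorem 6.** Let $\psi$ be uniform on $[0,2\pi)$. The two populations use, respectively,

$$\Sigma=\big(1+\tfrac12\cos\psi\big)I\qquad\text{and}\qquad\Sigma=I+\tfrac12\begin{pmatrix}\cos\psi&\sin\psi\\\sin\psi&-\cos\psi\end{pmatrix}.$$

Given $\Sigma$, draw $\mu\sim\mathcal N(0,I-\Sigma/2)$. With $h(x)=\max\{0,x\}$, the environment $(\mu,\Sigma)$ generates

$$X_1=\alpha N_1,\qquad X_2=h(X_1)+\alpha E_1,\qquad X_3=h(X_2)+\alpha E_2,$$

where $E\sim\mathcal N(\mu,\Sigma)$ is independent of $N_1$.

The first population lives on the chain. In the second, $b=\Sigma_{12}/\Sigma_{11}$ is almost surely non-zero and $\det\Sigma=3/4$, so

$$X_3=h(X_2)+b\big(X_2-h(X_1)-\alpha\mu_1\big)+\alpha\mu_2+\alpha\sqrt{3/(4\Sigma_{11})}\,N_3 .$$

All edges are non-linear, and the variance bounds follow from $\Sigma_{11}\in[1/2,3/2]$.

Take two samples $E,E'$ from one environment. Given only $\Sigma$, the vectors $E+E'\sim\mathcal N(0,4I)$ and $E-E'\sim\mathcal N(0,2\Sigma)$ are independent. For $\xi=r(\cos\gamma,\sin\gamma)$, the form $\xi^\top\Sigma\xi$ equals $r^2(1+\frac12\cos\psi)$ in the first population and $r^2(1+\frac12\cos(\psi-2\gamma))$ in the second. These have the same distribution. So $(E+E',E-E')$ has the same characteristic function in both populations, and their $K^2$ coincide.

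Finally, draw environments i.i.d. from either population. By the strong law of large numbers, their empirical distribution almost surely ends up in $\mathcal M^R$ with all edge margins at least $\beta$, for large $R$ and small $\beta$. A consistent method would then have to return different networks on identically distributed data, which is impossible. □

### A.5 Interventions

Let $\Delta$ be the restriction of $\Pi-\Pi'$ to a Borel set of environments, with $\Pi,\Pi'$ as in Thm. 7. For $r\ge1$ and $s\ge0$, say that $\Delta$ is *$(i,r,s)$-null* if

$$\int p_{[i]}(x)^r\prod_{t=1}^sp_{[i]}(x^t)\,d\Delta=0\qquad\text{for all }x,x^1,\dots,x^s\in\mathbb R^i.$$

We write $\mathrm{pa}_i^\theta$ for the parents of $i$ in $G_\theta$.

**Lemma 13** *Let $i\ge2$, let $S\subseteq[i-1]$, and let $I\subseteq(0,\infty)$ be Borel. If $\Delta$ is $(i,r,s+2)$-null, then its restriction to $\{\mathrm{pa}_i^\theta=S,\ v_i\in I\}$ is $(i-1,r+2,s)$-null.*

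*Proof:* Put $A=p_{[i-1]}$. Take $x=(w,y_1)$, and place two further samples at $(w,y_2)$ and $(w',y_3)$. Integrate out the last coordinate of the remaining $s$ samples, leaving $w^1,\dots,w^s$. Let

$$W=A(w)^{r+1}A(w')\prod_{t\le s}A(w^t).$$

Since $\phi(z;v)^r=C_rv^{-(r-1)/2}\phi(z;v/r)$, Fourier transformation in $y_1,y_2,y_3$ gives

$$\int v_i^{-(r-1)/2}\,W\,e^{\mathrm if_i(w)(t_1+t_2)+\mathrm if_i(w')t_3-v_i(t_1^2/r+t_2^2+t_3^2)/2}\,d\Delta=0 .$$

All these integrals converge absolutely by (H). Apply (U) for each fixed $t_3$, cancel the non-vanishing factors that depend only on $v_i$, and use Fourier uniqueness in $t_3$. It follows that the image of $W\,d\Delta$ under $(f_i(w),f_i(w'),v_i)$ is zero. In particular,

$$\int\mathbf 1\{f_i(w)=f_i(w'),\ v_i\in I\}\,W\,d\Delta=0 .$$

Consider the linear space of pairs $(w,w')$ with $w_S=w'_S$. On it, the analytic function $f_i(w)-f_i(w')$ vanishes identically if $\mathrm{pa}_i^\theta\subseteq S$, and only on a Lebesgue null set otherwise. By Fubini's theorem, for almost every such pair,

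$$\int\mathbf 1\{\mathrm{pa}_i^\theta\subseteq S,\ v_i\in I\}\,W\,d\Delta=0 .$$

The left side is continuous in $(w,w')$, so it also vanishes at $w'=w$. Inclusion–exclusion over $S$ replaces $\subseteq$ by $=$. □

**Proof of Theorem 7.** (a) The claim is trivial for $i=1$. For $i\ge2$, the measure $\Pi-\Pi'$ is $(i,1,2)$-null. By Lemma 13, $\mathbf 1\{\mathrm{pa}^\theta_i=S\}\,p_{[i-1]}(w)^3$ has the same expectation under both populations. This expectation is positive exactly when $\{\mathrm{pa}^\theta_i=S\}$ has positive probability.

(b) The measure $\Pi-\Pi'$ is $(m,1,2m-1)$-null. Apply Lemma 13 for $i=m,\dots,2$ with arbitrary $S_i$ and $I_i$. The restriction $\Delta$ to the event $\{\mathrm{pa}_i^\theta=S_i,\ v_i\in I_i\text{ for all }i\ge2\}$ is then $(1,2m-1,1)$-null. By (U) with $c=1/(2m-1)$, the image of $v_1^{-(m-1)}d\Delta$ under $(f_1,v_1)$ is zero. Hence $\Delta(v_1\in I_1)=0$ for every Borel set $I_1$, which is the claim.

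(c) Let $b$ be a non-zero tent function supported on $[0,1]$, which is a linear combination of three hinges. Set

$$X_1=N_1,\qquad X_2=\sum_{l=1}^{n+1}\epsilon_l\,b(X_1-l)+N_2 .$$

Under $\Pi$, the vector $\epsilon\in\{0,1\}^{n+1}$ is uniform among those of even parity, and under $\Pi'$ among those of odd parity. Any $n$ values of $X_1$ involve at most $n$ coordinates of $\epsilon$, and these are independent fair bits in both cases. Hence $K^n_\Pi=K^n_{\Pi'}$. Yet the hard intervention $\epsilon=0$ has probability $2^{-n}$ under $\Pi$ and probability zero under $\Pi'$. □
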